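# The max-sliced Wasserstein distance to an atomic measure

Claude

*Autonomous unpublished manuscript*

### A square-root law, and its failure in high dimension

**Abstract.** Let $\mu$ be a probability measure with $k$ atoms in the unit ball of $\mathbb R^d$, and let $\nu$ be any probability measure on the ball. We prove that if all one-dimensional projections of $\mu$ and $\nu$ are $\varepsilon$-close in the 1-Wasserstein distance, then $\mu$ and $\nu$ are $\sqrt{kd}\,\varepsilon$-close, up to a power of $\log(k/\varepsilon)$. Neither exponent can be lowered. The factor used in the theory of high-dimensional mixture models is $k^2\sqrt d$, and it requires both measures to be $k$-atomic.

For two $k$-atomic measures we also obtain the dimension-free factor $k^{3/4}$, up to logarithms. We show that no dimension-free bound holds with an exponent below $7/12$.

## 1. Introduction

Many methods in machine learning compare two distributions through their one-dimensional projections. Generative models are trained against the most discriminating projection [9], and high-dimensional mixtures are estimated by solving moment problems on lines [11]. Both control the *max-sliced* distance
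$$M(\mu,\nu)=\sup_{|\theta|=1}W(\theta_\sharp\mu,\theta_\sharp\nu),$$
where $W$ is the 1-Wasserstein distance and $\theta_\sharp\mu$ is the law of $\theta\cdot x$ under $\mu$. In both cases one measure is atomic: it is the training set in the first and the mixing distribution in the second.

We ask how much larger than $M$ the distance $W$ can be when $\mu$ has $k$ atoms. Up to logarithmic factors, our findings are as follows.

1. **A square-root law.** We have $W\lesssim\sqrt{kd}\,M$, with no assumption on the weights or the separation of the atoms, and for arbitrary $\nu$. The factor $\sqrt k$ is needed already in the plane. This determines the dependence on $k$ in every fixed dimension $d\ge2$.

2. **A sublinear dimension-free bound.** If $\nu$ is also $k$-atomic, then $W\lesssim k^{3/4}M$ in every dimension.

3. **The dimension matters.** For $d=\sqrt k$ there are $k$-atomic measures with $W\ge k^{7/12-o(1)}M$.

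4. **Fourier features suffice.** The upper bounds only test the measures against sinusoids. For these tests, the product $\sqrt{kd}$ is optimal in both parameters at once.

We do not determine the exact dimension-free exponent, which lies in $[7/12,3/4]$.

Section 2 collects background. The results are stated in Section 3 and proved in Section 4 from three lemmas, whose proofs are in Appendix A. Applications and open problems follow in Sections 5 and 6.

### 1.1. Previous work

For general measures on a ball, $W$ is controlled only by a power of $M$, with an exponent of order $1/d$ [5, 3]. The optimal exponents were determined recently by Niles-Weed and Shkrob [16] and by Zighem [21].

The closest result to ours is due to Doss, Wu, Yang and Zhou [11]. For two $k$-atomic measures they prove
$$W\le k^2\sqrt d\,M, \tag{1.1}$$
and they use this to reduce the estimation of Gaussian location mixtures to one dimension. We know of no better bound in this generality. For uniform measures on $k$ points and the *average* over directions, quadratic bounds were obtained in [7] in the plane, and in [12] in all dimensions for the quadratic cost. Park and Slepčev [18] compare the sliced and unsliced distances locally near a discrete measure. Vayer and Gribonval [19] study when kernel norms control Wasserstein distances.

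Several of our tools come from other areas. Representing a measure by a kernel covariance operator is used in [10, 1], and the comparison of trace and Hilbert–Schmidt norms for low-rank states appears in [8]. Lemma 4.3 uses a weak form of Forster's radial isotropy [13]. It also uses the gain from differentiating a neuron in its weights, which underlies the memorization results of [6]. Our high-dimensional example starts from a version of the address function of Boolean analysis [17].

### 1.2. Notation

A measure is *$k$-atomic* if it has at most $k$ points in its support. The closed Euclidean unit ball is $B^d$. The letter $g$ denotes a standard Gaussian vector of the appropriate dimension, and $P_\sigma h(x)=\mathbb E\,h(x+\sigma g)$. We write $\hat\lambda(\xi)=\int e^{i\xi\cdot x}\,d\lambda$, and $\|\lambda\|_{TV}$ for the total mass of $|\lambda|$. The constants $c,C>0$ are absolute unless stated otherwise and may change between lines. For $k\geq 1$ and $\varepsilon\in(0,2]$ we always set
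$$L=\log(8k/\varepsilon)>1.$$

## 2. Transport, slicing and Fourier features

For a signed measure $\lambda$ with total mass zero and finite first moment, let
$$\|\lambda\|_W=\sup_{\mathrm{Lip}(f)\le1}\int f\,d\lambda,\qquad \|\lambda\|_M=\sup_{|\theta|=1}\|\theta_\sharp\lambda\|_W,\qquad \|\lambda\|_F=\sup_{\xi\ne0}\frac{|\hat\lambda(\xi)|}{|\xi|}.$$
By Kantorovich duality, $W(\mu,\nu)=\|\mu-\nu\|_W$ and $M(\mu,\nu)=\|\mu-\nu\|_M$. The third distance, $F(\mu,\nu)=\|\mu-\nu\|_F$, is a Fourier metric of the type introduced in [14]. Since $\cos(\xi\cdot x+b)/|\xi|$ is a 1-Lipschitz function of one projection,
$$\|\lambda\|_F\le\|\lambda\|_M\le\|\lambda\|_W .$$
On a line, the transport norm is explicit:
$$\|\theta_\sharp\lambda\|_W=\int_{\mathbb R}\big|\lambda(\{x:\theta\cdot x\le u\})\big|\,du. \tag{2.1}$$

For a scalar or vector-valued measure $\lambda$ on $\mathbb R^d$, define its Gaussian kernel norm $N_\lambda(\omega)$ at frequency $\omega>0$ by
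$$N_\lambda(\omega)^2=\mathbb E|\hat\lambda(\omega g)|^2=\iint e^{-\omega^2|x-y|^2/2}\,\langle d\lambda(x),d\lambda(y)\rangle. \tag{2.2}$$
For scalar $\lambda$ of mass zero,
$$N_\lambda(\omega)\le\omega\sqrt d\,\|\lambda\|_F. \tag{2.3}$$

Besides Kirszbraun's extension theorem, we use two known estimates. The first is the chi-square tail bound behind the Johnson–Lindenstrauss lemma [15]. If $G$ is an $m\times d$ matrix with independent $\mathcal N(0,1/m)$ entries, then
$$\mathbb P\big(|Gv|<|v|/2\big)\le e^{-m/4}\qquad\text{for all }v\in\mathbb R^d. \tag{2.4}$$
The second is due to Boedihardjo [4]. If $\rho_K$ is the empirical measure of $K$ independent samples from a probability measure $\rho$ on a Euclidean space of any dimension, then
$$\mathbb E\,M(\rho,\rho_K)\le CK^{-1/2}\Big(\int|x|^3\,d\rho\Big)^{1/3}. \tag{2.5}$$

## 3. Statements of Main Results

The upper bounds assume only $F(\mu,\nu)\le\varepsilon$, which is weaker than $M(\mu,\nu)\le\varepsilon$.

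**Theorem 3.1.** *Let $\mu,\nu$ be probability measures on $B^d$, with $\mu$ $k$-atomic. If $F(\mu,\nu)\le\varepsilon$ for some $\varepsilon\in(0,2]$, then*
$$W(\mu,\nu)\le C\sqrt{kd}\;L^{3/2}\,\varepsilon .$$

The exponent of $d$ is optimal: if $\mu=\delta_0$ and $\nu$ is uniform on the unit sphere, then $W=1$ and $M\le d^{-1/2}$. The exponent of $k$ is optimal by the next result.

**Theorem 3.2.** *For every $k\ge2$ there are uniform measures $\mu,\nu$ on $k$ points of $B^2$ such that*
$$W(\mu,\nu)\ge \frac c{\sqrt k},\qquad M(\mu,\nu)\le \frac{C\log^3(2k)}{k}.$$

Two $k$-atomic measures span at most $2k$ dimensions, so Theorem 3.1 gives a dimension-free factor of order $k$ for them. This can be improved by a power.

**Theorem 3.3.** *Let $\mu,\nu$ be $k$-atomic probability measures on $B^d$. If $F(\mu,\nu)\le\varepsilon$ for some $\varepsilon\in(0,2]$, then*
$$W(\mu,\nu)\le C\,k^{3/4}L^{9/2}\,\varepsilon .$$

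The exponent $3/4$ cannot be replaced by $1/2$.

**Theorem 3.4.** *Fix an integer $t\ge1$ and $\eta>0$. For all sufficiently large $d$ and $k=d^{2t}$, there are $k$-atomic probability measures $\mu,\nu$ on $B^d$ and a number $\varepsilon\ge d^{-C(t,\eta)}$ such that*
$$M(\mu,\nu)\le\varepsilon,\qquad W(\mu,\nu)\ge\sqrt k\;d^{\frac{2t-1}{8t-2}-\eta}\,\varepsilon .$$
*There are also such $\mu,\nu,\varepsilon$ for which*
$$F(\mu,\nu)\le\varepsilon,\qquad W(\mu,\nu)\ge\sqrt k\;d^{\frac{2t-1}{4t}-\eta}\,\varepsilon .$$

For $t=1$, the two ratios are $k^{7/12-o(1)}$ and $k^{5/8-o(1)}$. As $t\to\infty$, the exponents of $d$ tend to $1/4$ and $1/2$. In all our examples $L=O(\log (2kd))$, so no power of $L$ can compensate for a smaller exponent.

Finally, we record bounds with no dependence on $\log(1/\varepsilon)$ or on the diameter.

**Proposition 3.5.** *Let $\mu,\nu$ be $k$-atomic probability measures on $\mathbb R^d$.*

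1. *If all weights are multiples of $1/k$, then $W\le C\sqrt{kd}\,\log^{3/2}(2k)\,F$.*
2. *For arbitrary weights, $W\le Ck^{3/2}\sqrt{d\log(2k)}\,F$.*

By part 1 and Theorem 3.2, the optimal constant for point clouds in any fixed dimension $d\ge2$ is $\sqrt k$, up to powers of $\log k$. Part 2 improves the order of (1.1) however small the distances are.

## 4. Proofs of the Main Results

Call a measure $\lambda$ *$k$-sparse* if one of the following holds:

- (a) it is $k$-atomic, with values in some Euclidean space; or
- (b) it is the difference of two compactly supported probability measures, one of which is $k$-atomic.

Test functions take values in the same space as $\lambda$.

The factor $\sqrt k$ comes from the first lemma. It bounds the total variation of a smoothed measure by a kernel norm, with no dependence on the dimension or on the distances between atoms.

**Lemma 4.1.** *If $\lambda$ is $k$-sparse, $h$ is bounded and measurable, and $\sigma>0$, then*
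$$\Big|\int\langle P_\sigma h,d\lambda\rangle\Big|\le2\sqrt k\,\|h\|_\infty\,N_\lambda\Big(\frac1{\sqrt2\,\sigma}\Big).$$

Summing over scales extends this to Lipschitz functions.

**Lemma 4.2.** *Let $\lambda$ be $k$-sparse on $\mathbb R^d$ and let $0<\delta\le R$. Suppose that $N_\lambda(\omega)\le B(\omega+1/R)$ for all $\omega>0$, and set*
$$E=\sqrt k\,B\log(2R/\delta)+\delta\|\lambda\|_{TV}.$$

1. *Let $G$ be as in (2.4). Let $S(G)$ be the supremum of $\int\langle u(Gx),d\lambda(x)\rangle$ over all 2-Lipschitz functions $u$ on $\mathbb R^m$ with $|u|\le R$. Then $\mathbb E\,S(G)\le C\sqrt m\,E$.*
2. *In case (a), if $f$ is 1-Lipschitz on the atoms and $|f|\le R$, then $\int\langle f,d\lambda\rangle\le C\sqrt{\log(2k)}\,E$.*

The last lemma halves the dimension at a cost that decreases with the dimension.

**Lemma 4.3.** *Let $\mu,\nu,\varepsilon$ be as in Theorem 3.3, and suppose that $\mu,\nu$ are supported in a linear subspace of dimension at most $D\ge1$. Put $\lambda=\mu-\nu$. There is an orthogonal projection $\Pi$ of rank at most $D/2$ such that*
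$$\Big(1-\frac1{2L}\Big)\|\lambda\|_W\le\|\Pi_\sharp\lambda\|_W+C\Big(\sqrt k\,L^{5/2}+\frac{k\,L^{15/2}}{\sqrt D}\Big)\varepsilon .$$

### Proof of Theorem 3.1

Let $x_i$ denote the atoms of $\mu$. Choose a 1-Lipschitz function $f:B^d\to[0,2]$ with $\int f\,d(\nu-\mu)=W(\mu,\nu)$. Take $G$ as in (2.4) with $m=\lceil4L\rceil$, and put
$$u_G(z)=\min\Big\{2,\ \min_i\big(f(x_i)+2|z-Gx_i|\big)\Big\}.$$
This function is 2-Lipschitz, takes values in $[0,2]$, and satisfies $u_G(Gx_i)\le f(x_i)$.

Fix $y\in B^d$. With probability at least $1-ke^{-m/4}$ we have $2|G(y-x_i)|\ge|y-x_i|$ for all $i$, and then $u_G(Gy)\ge f(y)$. Hence
$$W(\mu,\nu)\le\mathbb E\int u_G(Gx)\,d(\nu-\mu)(x)+2ke^{-m/4}\le\mathbb E\,S(G)+\varepsilon .$$
By (2.3), Lemma 4.2(1) applies to $\nu-\mu$ with $B=\sqrt d\,\varepsilon$, $R=2$ and $\delta=\varepsilon$. This proves the theorem. ∎

### Proof of Theorem 3.2

A checkerboard is easy to detect along a few exceptional directions. After a projective map, parallel lines correspond to lines of varying slope, and the exceptional slopes are averaged out.

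**Step 1. Construction.** Let $m$ be the largest even integer with $m^2/2\le k$, and define
$$p(z)=\frac{(z_1,m)}{m+z_2},\qquad \lambda=\sum_{z\in\{0,\dots,m-1\}^2}(-1)^{z_1+z_2}\,\delta_{p(z)} .$$
The atoms lie in $[0,1]\times[\frac12,1]$. On this rectangle the inverse map $p\mapsto m(p_1/p_2,\,1/p_2-1)$ is $Cm$-Lipschitz. The atoms are therefore $c/m$-separated, and $\|\lambda\|_W\ge cm$.

**Step 2. Projections.** Let $D(s)=\sum_{j=0}^{m-1}(-1)^je^{ijs}$. Since $m$ is even,
$$|D(s)|\le\min\{m|s|,\ m,\ 1/|\cos(s/2)|\}.$$
It follows that
$$\int_{-a}^a|D(s)|\,ds\le Ca\log m\qquad\text{for all }a>0. \tag{4.1}$$

Fix a unit vector $\theta$. The inequality $\theta\cdot p(z)\le u$ is equivalent to $\ell_u(z)\le0$, where
$$\ell_u(z)=\theta_1z_1+\theta_2m-u(m+z_2).$$
Only $|u|\le2$ contributes to (2.1). In that integral, replace each indicator $1\{\ell_u(z)\le0\}$ by $\mathbb P(\ell_u(z)+g/m\le0)$. Since $|\partial_u\ell_u(z)|\ge m$, each replacement changes the integral by at most $m^{-2}$. The total change is at most 1.

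For fixed $u$, the smoothed sum is a value of the distribution function of a measure of mass zero. The Fourier transform of that measure has modulus $|D(\omega\theta_1)|\,|D(\omega u)|\,e^{-\omega^2/2m^2}$. Fourier inversion gives
$$\|\theta_\sharp\lambda\|_W\le1+\int_{\mathbb R}|D(\omega\theta_1)|\,e^{-\omega^2/2m^2}\Big(\int_{-2}^2|D(\omega u)|\,du\Big)\frac{d\omega}{|\omega|}.$$
The inner integral is at most $C\log m$ by (4.1). Since $|\theta_1|\le1$ and $D(0)=0$, the remaining integral is at most
$$\int_{\mathbb R}|D(s)|\,e^{-s^2/2m^2}\,\frac{ds}{|s|}\le C\log^2m .$$
Here we used $|D(s)|\le m|s|$ for $|s|\le1/m$, and (4.1) on dyadic intervals elsewhere. Thus $\|\lambda\|_M\le C\log^3m$.

**Step 3. Normalization.** Dilate by $1/2$, add the same $k-m^2/2$ new points to the positive and negative parts, and divide by $k$. ∎

### Proof of Theorem 3.3

Orthogonal projection preserves all the hypotheses. Start with $D=2k$, and apply Lemma 4.3 repeatedly, halving $D$ each time, until
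$$D\le D_*:=\sqrt k\,L^6 .$$
There are at most $\log_2(2k)\le2L$ steps, and $(1-\frac1{2L})^{-2L}\le4$. The terms $D^{-1/2}$ form a geometric series with sum at most $CD_*^{-1/2}$. Applying Theorem 3.1 in the final subspace gives
$$W(\mu,\nu)\le C\Big(\sqrt{kD_*}\,L^{3/2}+\sqrt k\,L^{7/2}+\frac{k\,L^{15/2}}{\sqrt{D_*}}\Big)\varepsilon\le Ck^{3/4}L^{9/2}\varepsilon .\qquad∎$$

### Proof of Theorem 3.4

We start from an atomic measure whose Fourier transform is uniformly small. We cancel its low frequencies with a second measure of much smaller mass. Because of its small mass, the second measure can be replaced by a sample without increasing the order of the number of atoms.

Fix an integer $q>4/\eta$. Constants in this proof may depend on $t$ and $q$.

**Step 1. An address system.** Let $m$ be the largest odd integer for which $n:=(m^q-1)/2\le d/(6t)$. For large $d$ we have $n\ge cd$. Let $J$ contain one element of each pair $\pm j$ in $\mathbb Z_m^q\setminus\{0\}$, so that $|J|=n$. For $j\in J$ and $y\in\{0,\dots,m-1\}^q$, set
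$$H_{jy}=\cos(2\pi j\cdot y/m).$$
Write $\mathbb E_j,\mathbb E_y$ for uniform averages, and put $A=(C\log m)^q\ge1$. Orthogonality of characters and the usual bound on the Dirichlet kernel give
$$\mathbb E_yH_{jy}H_{j'y}=\tfrac12\,1\{j=j'\},\qquad\sum_{j\in J}\big|\mathbb E_y\,e^{i\phi\cdot y}H_{jy}\big|\le A\quad\text{for all }\phi\in\mathbb R^q. \tag{4.2}$$

On $\mathbb R^J$, let $\kappa_j=\frac12(\delta_{e_j}+\delta_{-e_j})$. For a parameter $16\le T\le n$, let $Q$ and $Q_y$ be the compound Poisson laws with jump intensities $T\,\mathbb E_j\kappa_j$ and $T\,\mathbb E_j(1+H_{jy}/2)\kappa_j$. Define two signed measures of mass zero on $\mathbb Z^q\times\mathbb Z^J$ by
$$\alpha=\mathbb E_y\mathbb E_j\,H_{jy}\,\delta_y\otimes(\kappa_j-\delta_0),\qquad\beta=\frac2T\,\mathbb E_y\,\delta_y\otimes(Q_y-Q).$$
Since $\mathbb E_y|H_{jy}|\ge\mathbb E_yH_{jy}^2$, we have $\frac12\le\|\alpha\|_{TV}\le2$. Also $\|\beta\|_{TV}\le4/T$.

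**Step 2. Cancellation.** For a frequency $(\phi,\zeta)\in\mathbb R^q\times\mathbb R^J$, put
$$r=\mathbb E_j(1-\cos\zeta_j),\qquad v_y=\mathbb E_jH_{jy}(1-\cos\zeta_j).$$
Then $|v_y|\le r\le|\zeta|^2/n$, and $\mathbb E_yv_y^2\le r/n$ by (4.2). The Fourier transforms are
$$\hat\alpha=-\mathbb E_y\,e^{i\phi\cdot y}v_y,\qquad\hat\beta=\frac2T\,e^{-Tr}\,\mathbb E_y\,e^{i\phi\cdot y}\big(e^{-Tv_y/2}-1\big).$$
By (4.2), $|\hat\alpha|\le2A/n$. The inequality $|e^{-x}-1+x|\le\frac12x^2e^{|x|}$ gives
$$|\hat\beta-e^{-Tr}\hat\alpha|\le\frac T4e^{-Tr/2}\,\mathbb E_yv_y^2\le\frac{Tr}{4n}\,e^{-Tr/2}.$$
Hence $|\hat\beta|\le3A/n$ and $|\hat\alpha-\hat\beta|\le(3A/n)\min\{1,Tr\}$.

Consider $\lambda_0=\alpha^{\otimes t}-\beta^{\otimes t}$, which lives in dimension $t(n+q)\le d$. Set $b=(A/n)^t$ and $s=\sqrt{T/n}$. Replacing one factor at a time, we obtain
$$|\hat\lambda_0(\xi)|\le Cb\min\{1,s^2|\xi|^2\},\qquad\text{and so}\qquad\|\lambda_0\|_F\le Cbs. \tag{4.3}$$

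**Step 3. Projections.** Fix a unit vector $\theta$ and let $\Lambda(u)=\lambda_0(\{\theta\cdot x\le u\})$. By Plancherel's theorem and (4.3),
$$\|\Lambda\|_{L^2}^2\le Cb^2\int_{\mathbb R}\min\{1,s^4\omega^4\}\,\frac{d\omega}{\omega^2}\le Cb^2s .$$

If $Z$ has law $Q$ or $Q_y$ and $|\zeta|\le1$, then
$$\mathbb E\,e^{\zeta\cdot Z}\le\exp\big(\tfrac32T\,\mathbb E_j(\cosh\zeta_j-1)\big)\le C .$$
Thus $\int e^{|\theta\cdot x|}\,d|\lambda_0|\le Ce^{C_1m}$ for some constant $C_1$. Since $\lambda_0$ has mass zero, $|\Lambda(u)|\le Ce^{C_1m-|u|}$. We use Cauchy–Schwarz on $|u|\le(C_1+1)m$ and this tail bound elsewhere. As $b\sqrt s\ge m^{-C}$, the result is
$$\|\lambda_0\|_M\le Cb\sqrt{ms}+Ce^{-m}\le Cb\sqrt{ms}. \tag{4.4}$$

**Step 4. Sampling.** The measure $\beta^{\otimes t}$ is $(2/T)^t$ times a signed sum of $2^t$ probability measures. The coordinates of $Z$ are independent, with second and fourth moments at most $CT/n$. Hence $\mathbb E|Z|^4\le CT^2$, and each of the $2^t$ measures has third moment at most $C(m\sqrt T)^3$.

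Replace each of them by the empirical measure of $n^{2t}$ samples, and call the resulting signed measure $\beta'$. By (2.5) and Markov's inequality, we can choose the samples to have norm at most $n^C$ and to satisfy
$$\|\beta^{\otimes t}-\beta'\|_M\le Cm\,T^{1/2-t}n^{-t}. \tag{4.5}$$

Let $\lambda=\alpha^{\otimes t}-\beta'$. It has mass zero and at most $(2n+1)^{2t}+2^tn^{2t}\le k$ atoms, all at integer points. Half the sign of $\lambda$ is 1-Lipschitz on these points. Therefore
$$\|\lambda\|_W\ge\tfrac12\|\lambda\|_{TV}\ge\tfrac12\big(2^{-t}-(4/T)^t\big)\ge c .$$

**Step 5. Choice of $T$.** Since $mA^t\le Cn^{2/q}$, the estimates (4.3)–(4.5) yield
$$\|\lambda\|_M\le Cn^{2/q-t}\big((T/n)^{1/4}+T^{1/2-t}\big),\qquad\|\lambda\|_F\le Cn^{2/q-t}\big((T/n)^{1/2}+T^{1/2-t}\big).$$
For the first claim take $T=n^{1/(4t-1)}$, so that both terms in the first bracket equal $n^{-(2t-1)/(8t-2)}$. For the second take $T=n^{1/(2t)}$, so that both terms in the second bracket equal $n^{-(2t-1)/(4t)}$.

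Now normalize the positive and negative parts of $\lambda$, and dilate by $n^{-C}$ into $B^d$. Let $\varepsilon$ be the correspondingly rescaled upper bound. Since $n^t\ge c\sqrt k$ and $2/q<\eta/2$, both claims follow for large $d$. ∎

### Proof of Proposition 3.5

Let $\lambda=\mu-\nu$, and assume $W>0$.

**First claim.** By Birkhoff's theorem, optimal transport between $\mu$ and $\nu$ is attained by a matching, for any cost. Put $R=2kW$. Truncating the metric at $R$ leaves the optimal cost unchanged, because a matching that uses a truncated edge costs at least $2W$.

Duality for the truncated metric gives a 1-Lipschitz $f$ with $|f|\le R$ and $\int f\,d\lambda=W$. Apply Lemma 4.2(2) with $2k$ atoms, $B=\sqrt d\,F$ and $\delta=cW/\sqrt{\log(2k)}$. For small $c$, the term containing $\delta\|\lambda\|_{TV}$ is at most $W/2$ and can be absorbed.

**Second claim.** Take a minimum spanning tree of the atoms of $\lambda$. An edge $e$ of length $\ell_e$ splits them into sets $A_e,A_e'$ at distance at least $\ell_e$. A 1-Lipschitz function on the atoms is a constant plus $\sum_ec_e1_{A_e}$ with $|c_e|\le\ell_e$. Hence
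$$W\le\sum_e\ell_e\,|\lambda(A_e)| .$$

Fix $e$. Let $h$ be the indicator of the points closer to $A_e$ than to $A_e'$, and put $u=P_\sigma h$. A union bound over bisecting hyperplanes gives
$$|u-1_{A_e}|\le\gamma:=2k\,e^{-\ell_e^2/8\sigma^2}\qquad\text{on the atoms}.$$
In the notation of (A.1) below, $\sqrt{u(x)}=\|h\varphi_x\|$ and $\sqrt{1-u(x)}=\|(1-h)\varphi_x\|$. Both functions are therefore $1/(2\sigma)$-Lipschitz.

Considering pairs on the same side and on opposite sides, we see that $u-1_{A_e}$ has Lipschitz constant at most $\max\{\sqrt\gamma/\sigma,\,2\gamma/\ell_e\}$ on the atoms. For $\sigma=\ell_e/(C\sqrt{\log(2k)})$, this is at most $1/(4k\ell_e)$. Lemma 4.1 and (2.3) now give
$$\ell_e\,|\lambda(A_e)|\le C\sqrt{kd\log(2k)}\,F+\frac W{4k}.$$
Summing over the fewer than $2k$ edges completes the proof. ∎

## 5. Applications

### 5.1. Moments of mixing distributions

Wu and Yang [20] showed the following. If the first $2k-1$ moments of two $k$-atomic probability measures on $[-1,1]$ agree within $\delta$, then their distance is at most $Ck\,\delta^{1/(2k-1)}$.

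Let $\mu,\nu$ be $k$-atomic on $B^d$, and suppose that their moment tensors of orders $1,\dots,2k-1$ agree within $\delta>0$ in operator norm. The one-dimensional bound then applies to every projection. Theorem 3.3 with $\varepsilon=\min\{2,Ck\delta^{1/(2k-1)}\}$ gives
$$W(\mu,\nu)\le Ck^{7/4}L^{9/2}\,\delta^{1/(2k-1)} .$$
The same argument with (1.1), applied in the span of the atoms, gives the factor $k^{7/2}$.

### 5.2. Memorization by generative models

Let $\mu_n$ be the empirical measure of $n$ training points in $B^d$, and let $\nu$ be any model distribution on $B^d$. If $M(\mu_n,\nu)\le r/\sqrt{nd}$ with $0<r\le1$, then Theorem 3.1 yields
$$\mathbb E_{y\sim\nu}\,\mathrm{dist}(y,\mathrm{supp}\,\mu_n)\le W(\mu_n,\nu)\le Cr\log^{3/2}(8nd/r).$$
By (2.5), the true data distribution has expected loss at most $C/\sqrt n$. A loss below $n^{-1/2}$ by a factor of $\sqrt d$ and a sufficiently large power of $\log(nd)$ forces generated samples close to the training set, whatever the architecture.

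### 5.3. Fitting finite data with small spectral norm

Let $f$ be 1-Lipschitz on a set of $k$ points in $B^d$, and let $0<\delta\le1$. Then $f$ can be fitted within $\delta$ at every point by a network $a_0+\sum_ja_j\cos(\xi_j\cdot x+b_j)$ whose spectral norm in the sense of Barron [2] satisfies
$$\sum_j|a_j|\,|\xi_j|\le\Gamma:=C\min\{\sqrt{kd},\,k^{3/4}\}\log^{9/2}(8k/\delta).$$

To see this, let $\lambda$ have mass zero on the data, with $\|\lambda\|_{TV}=2$. Apply Theorems 3.1 and 3.3 with $\varepsilon=\max\{\|\lambda\|_F,(\delta/8k)^{C}\}$. By homogeneity,
$$\int f\,d\lambda\le\Gamma\|\lambda\|_F+\frac\delta2\|\lambda\|_{TV}$$
for every $\lambda$ of mass zero. The right-hand side, extended by $+\infty$ to measures of nonzero mass, is the support function of the set of label vectors within $\delta/2$ of such a network. So $f$ lies in the closure of that convex set.

By the second part of Theorem 3.4, the factor $\sqrt{kd}$ cannot be replaced by $\sqrt k\,d^{1/2-\eta}$ for any $\eta>0$.

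## 6. Conclusion and Open Problems

Up to logarithms, passing from projections to the full distribution costs a factor $\sqrt k$ in every fixed dimension $d\ge2$. In high dimension the worst-case cost for two $k$-atomic measures is a strictly larger power of $k$, but it remains sublinear.

**What is the dimension-free exponent?** We have placed it in $[7/12,3/4]$ for $M$ and in $[5/8,3/4]$ for $F$.

**Do general ridge functions outperform sinusoids?** The gap between $d^{1/4}$ and $d^{1/2}$ in Theorem 3.4 arises in Step 3, where a Fourier bound is converted to a transport bound. We do not know whether this loss is real.

**What happens at exponentially small distances?** For arbitrary weights, our bound without $\log(1/\varepsilon)$ has exponent $3/2$ in $k$. The optimal exponent for that form of the inequality is not determined here.

## Appendix A. Postponed proofs

### Proof of Lemma 4.1

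Let $\varphi_x\in L^2$ be the square root of the density of $\mathcal N(x,\sigma^2I)$. Then
$$\langle\varphi_x,\varphi_y\rangle=e^{-|x-y|^2/8\sigma^2},\qquad\|\varphi_x-\varphi_y\|\le\frac{|x-y|}{2\sigma},\qquad P_\sigma h(x)=\int h\,\varphi_x^2 . \tag{A.1}$$
For each component $\lambda_l$ of $\lambda$, define the trace-class operator
$$\rho_l=\int\varphi_x\otimes\varphi_x\,d\lambda_l(x).$$
Regard the component $h_l$ as a multiplication operator. By (A.1) and (2.2),
$$\int\langle P_\sigma h,d\lambda\rangle=\sum_l\mathrm{tr}(h_l\rho_l),\qquad\sum_l\|\rho_l\|_{HS}^2=N_\lambda\Big(\frac1{\sqrt2\,\sigma}\Big)^2 .$$

In case (a), let $\Pi$ be the projection onto the span of the $\varphi_x$ with $x$ an atom. It has rank at most $k$, and $\rho_l=\Pi\rho_l$. Moreover,
$$\sum_l\|h_l\Pi\|_{HS}^2=\mathrm{tr}\big(\Pi\,|h|^2\,\Pi\big)\le k\|h\|_\infty^2 .$$
The claim follows by Cauchy–Schwarz.

In case (b), there is a single operator $\rho$, and it has trace zero. Up to sign, it is a positive operator of rank at most $k$ minus a positive operator, so it has at most $k$ positive eigenvalues. Its trace norm is twice their sum, which is at most $2\sqrt k\,\|\rho\|_{HS}$. Finally, $|\mathrm{tr}(h\rho)|$ is at most $\|h\|_\infty$ times the trace norm. ∎

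### Proof of Lemma 4.2

**First claim.** Put $\sigma_j=2^{-j}R$ and $J=\lceil\log_2(R/\delta)\rceil$. Since $P_{\sigma_j}P_{\sqrt3\sigma_j}=P_{\sigma_{j-1}}$, every admissible $u$ decomposes as
$$u=P_{\sigma_0}u+\sum_{j=1}^JP_{\sigma_j}\big(u-P_{\sqrt3\sigma_j}u\big)+\big(u-P_{\sigma_J}u\big).$$
We have $|u|\le\sigma_0$, and $|u-P_\sigma u|\le2\sigma\sqrt m$ for every $\sigma$. The measure $G_\sharp\lambda$ is $k$-sparse, so Lemma 4.1 gives
$$S(G)\le C\sqrt m\,\Big(\sqrt k\sum_{j=0}^J\sigma_j\,N_{G_\sharp\lambda}\Big(\frac1{\sqrt2\,\sigma_j}\Big)+\delta\|\lambda\|_{TV}\Big).$$

Conditionally on $g\in\mathbb R^m$, the vector $G^Tg$ is Gaussian with covariance $(|g|^2/m)I$. Hence
$$\mathbb E_G\,N_{G_\sharp\lambda}(\omega)^2=\mathbb E_g\,N_\lambda\big(\omega|g|/\sqrt m\big)^2\le B^2(\omega+1/R)^2 .$$
Each term in the sum over $j$ therefore has expectation at most $2B$.

**Second claim.** Take $m=\lceil8\log(2k)\rceil$. By (2.4), with probability at least $1/2$ no distance between atoms shrinks by more than a factor 2. On this event, Kirszbraun's theorem extends the map $Gx\mapsto f(x)$ to a 2-Lipschitz function on $\mathbb R^m$. Projecting its values onto the ball of radius $R$ makes it admissible, so $S(G)\ge\int\langle f,d\lambda\rangle$. Since $S(G)\ge0$ always, the first claim implies the second. ∎

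### Proof of Lemma 4.3

We work inside the given subspace and write $W=\|\lambda\|_W\le2$. We may assume that $W>0$ and $\varepsilon\le1/2$.

**Step 1. Choice of the projection.** An optimal plan consists of at most $k^2$ segments, with masses $w_e$, lengths $\ell_e$ and unit directions $u_e$ pointing from $\nu$ to $\mu$. Choose a segment with probability $w_e\ell_e/W$. Let $U$ be its direction and $X$ a uniform point on it. For every $C^1$ function $\psi$,
$$\int\psi\,d\lambda=W\,\mathbb E\,[U\cdot\nabla\psi(X)]. \tag{A.2}$$

For a subspace $V$, let $x_\perp$ denote the component of $x$ orthogonal to $V$. Put $\eta=8L/D$. We construct $V$ of dimension at most $D/2$ such that every unit vector $v\perp V$ satisfies
$$\mathbb E\,(v\cdot U)^2\le\eta,\qquad\mathbb E\,\frac{(v\cdot X)^2}{\varepsilon^2+|X_\perp|^2}\le\eta. \tag{A.3}$$

Start with the span of the top $\lfloor D/4\rfloor$ eigenvectors of $\mathbb E\,UU^T$, or of all of them if there are fewer. This matrix has trace one, so the first condition holds, and it persists as $V$ grows.

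While some $v$ violates the second condition, add it to $V$. Since $\log(1-a)\le-a$, each addition lowers
$$\mathbb E\log\big(1+|X_\perp|^2/\varepsilon^2\big)\in[0,2L]$$
by more than $\eta$. There are thus at most $D/4$ additions. Let $\Pi$ be the projection onto $V$.

**Step 2. Decomposition into shells.** Let $f$ be 1-Lipschitz with $\int f\,d\lambda=W$, and put $f_1=f-f\circ\Pi$. Then $f_1$ is 2-Lipschitz, $|f_1(x)|\le|x_\perp|$, and
$$W\le\|\Pi_\sharp\lambda\|_W+\int f_1\,d\lambda .$$

Let $R$ range over $2\varepsilon,4\varepsilon,\dots$, up to the first value that is at least 1. There are at most $CL$ such values. Let $\chi_R(x)$ be the piecewise linear function of $|x_\perp|$ that equals 1 at $R$ and vanishes outside $(R/2,2R)$. The sum of these functions lies in $[0,1]$, and it equals 1 when $2\varepsilon\le|x_\perp|\le1$. Hence
$$\int f_1\,d\lambda\le4\varepsilon+\sum_R\int f_1\chi_R\,d\lambda .$$

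For fixed $R$, define
$$w(x)=e^{-|x_\perp|^2/2R^2},\qquad z(x)=\frac{x_\perp}R\,w(x),\qquad f_R=f_1\chi_R\,\frac z{|z|^2},\qquad d\lambda_R=z\,d\lambda .$$
The function $\chi_Rz/|z|^2$ is bounded by $C$, is $C/R$-Lipschitz, and is supported where $|f_1|\le2R$. So $f_R$ is $C$-Lipschitz and $|f_R|\le CR$. The vector-valued measure $\lambda_R$ has at most $2k$ atoms and total variation at most 2. By construction,
$$\int f_1\chi_R\,d\lambda=\int\langle f_R,d\lambda_R\rangle .$$

**Step 3. The Fourier transform of $\lambda_R$.** Separating real and imaginary parts gives
$$|\hat\lambda_R(\xi)|\le\sqrt2\,\sup_v\Big|\int s\,w\,e^{i\xi\cdot x}\,d\lambda\Big|,\qquad s=\frac{v\cdot x}R,$$
where $v$ ranges over real unit vectors orthogonal to $V$. For $\tau>0$, write
$$s=\tau\sin(s/\tau)+a(s),\qquad\text{so that}\qquad|a(s)|\le\frac{s^2}\tau,\quad|a'(s)|\le\frac{|s|}\tau .$$

Since $w(x)=\mathbb E\,e^{ig_\perp\cdot x/R}$, the sine term is a superposition of plane waves. By $\|\lambda\|_F\le\varepsilon$, it contributes at most
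$$\tau\varepsilon\Big(|\xi|+\frac1{\tau R}+\frac{\sqrt D}R\Big).$$

For the remainder $\psi=a(s)\,w\,e^{i\xi\cdot x}$, we have
$$|U\cdot\nabla\psi|\le\frac{|s|\,w\,|v\cdot U|}{\tau R}+\frac{s^2w}\tau\Big(\frac{|x_\perp|}{R^2}+\max_e|\xi\cdot u_e|\Big).$$
As $\varepsilon\le R$, the Gaussian decay of $w$ implies
$$s^2w\,\Big(1+\frac{|x_\perp|}R\Big)\le C\,\frac{(v\cdot x)^2}{\varepsilon^2+|x_\perp|^2}.$$
Now use (A.2), (A.3), and Cauchy–Schwarz for the first term. Uniformly in $v$,
$$\Big|\int\psi\,d\lambda\Big|\le\frac{C\eta W}\tau\Big(\frac1R+\max_e|\xi\cdot u_e|\Big).$$

Set $\xi=\omega g$. Since $\mathbb E|g|^2\le D$ and $\mathbb E\max_e|g\cdot u_e|^2\le CL$, we conclude that
$$N_{\lambda_R}(\omega)\le C\Big((1+\tau\sqrt D)\,\varepsilon+\frac{L^{3/2}W}{\tau D}\Big)\Big(\omega+\frac1R\Big).$$

**Step 4. Summation.** Apply Lemma 4.2(2) to $\lambda_R$ and $f_R/C$ with $\delta=\varepsilon$, and sum over $R$. This gives, for an absolute constant $C_0$,
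$$\int f_1\,d\lambda\le C\sqrt k\,L^{5/2}\,(1+\tau\sqrt D)\,\varepsilon+\frac{C_0\sqrt k\,L^4}{\tau D}\,W .$$
The choice $\tau=2C_0\sqrt k\,L^5/D$ makes the last term equal to $W/(2L)$, and the lemma follows. ∎
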